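\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Stable cooperation in distribution chains\\ with scale-dependent production costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One supplier sells a product to non-competing retailers at a nonincreasing wholesale price. Guardiola, Meca and Timmer proved that the associated cooperative game is balanced when the unit production cost is constant. We let the unit cost be any continuous function of total output that stays below the wholesale price. For each cost function, price schedule and bound on total market size, we determine exactly the worst-case subsidy, over all finite sets of retailers, that is needed to make cooperation stable. This yields a necessary and sufficient condition for the core to be nonempty whoever the retailers are. The condition covers constant and decreasing unit costs. When it holds, the game has a population monotonic allocation scheme, and we characterize a core allocation that pays the supplier his whole marginal contribution.
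\end{abstract}

\section{Introduction}

Firms in a distribution chain can gain from acting together in two ways. Retailers who pool their orders obtain a quantity discount, and retailers who join forces with their supplier can plan on the basis of production costs instead of wholesale prices. An agreement among all firms lasts only if its profit can be divided so that no group does better alone, that is, if the corresponding cooperative game has a nonempty core.

Guardiola, Meca and Timmer \cite{GMT} modelled this by retailers-supplier games (RS-games). For a constant unit production cost they proved that these games are balanced, and they characterized a core allocation, the minimal-gain-per-capita (mgpc) solution, that leaves the supplier a positive payoff. They asked what happens when the unit cost depends on total production. In that case the retailers affect one another even after the supplier has joined them, and the additivity on which the proofs in \cite{GMT} rest is lost.

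We answer this question for an arbitrary continuous unit cost $c$ that lies below a continuous nonincreasing wholesale price $w$. Let $C(q)=qc(q)$ be the total cost, let $m(q)=qw(q)-C(q)$ be the supplier's profit on a wholesale order of size $q$, and let $L$ bound the total size of the retailers' markets. Our main theorem says that the supremum, over all finite sets of retailers, of the smallest subsidy that stabilizes the chain is exactly
\begin{equation}\label{Delta}
\Delta=\max_{0\le\theta\le1,\ 0\le b\le Q\le L}\bigl\{\theta C(b)-C(\theta b)-(1-\theta)m(Q)\bigr\}.
\end{equation}
It follows that the core is nonempty for all sets of retailers if and only if, for each $Q\in(0,L]$, the average cost obtained by treating $m(Q)$ as an extra fixed cost is nonincreasing on $(0,Q]$. For a convex differentiable $C$ this means that marginal cost never exceeds the wholesale price. For other costs that simpler test can give the wrong answer.

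When $\Delta=0$ we prove more than balancedness. The game has a population monotonic allocation scheme, so all its subgames are balanced, and the scheme ends in an allocation that gives the supplier his marginal contribution. No core allocation gives him more. These conclusions strengthen those of \cite{GMT} already for a constant unit cost, where the mgpc-solution may pay him an arbitrarily small fraction of that amount.

The closest later work is by Guardiola, Meca and Puerto \cite{GMP}, who state balancedness for several capacitated suppliers with decreasing unit costs. The allocation in their proof can fail to be stable (Example \ref{ExAlt}), so we do not use their theorem. Our results confirm its conclusion for one supplier. Bekolli, Guardiola and Meca \cite{BGM} study a farmer with a fixed harvest and a linear compensation for unsold produce. Neither paper treats increasing unit production costs or gives a necessary condition for balancedness. Games among buyers only are studied in \cite{Chen,GMV}. In particular, Chen \cite{Chen} proves nonemptiness of the core for inventory centralization with price-dependent demand and quantity discounts.

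Several of our tools come from other areas. We pay each retailer the profit he would make at a fictitious common unit price. This is the constant returns equivalent allocation of Mas-Colell \cite{MC}, which Moulin \cite{Mou} studied as a core selection under increasing returns; see also \cite{Man}. Parts (P1) and (P2) of Lemma \ref{LemPrice} and the characterization in Theorem \ref{ThChar} adapt their arguments. The subsidy we measure is the cost of stability of \cite{Bach}, and the condition we obtain for convex costs is an incremental cost test in the spirit of Faulhaber \cite{Fau}. To our knowledge, the new contributions are formula (\ref{Delta}), with both its bounds, and the allocation scheme for coalitions that contain the supplier.

Section \ref{SecPre} fixes the game-theoretic terms. Sections \ref{SecProb} and \ref{SecGames} describe the chain and its game. The main theorem is proved in Section \ref{SecCore}, the solution is studied in Section \ref{SecSol}, and Section \ref{SecEnd} lists what remains open.

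\section{Preliminaries on cooperative games}\label{SecPre}

A TU game $(M,v)$ has a finite player set $M$ and assigns a real number $v(T)$ to each $T\subseteq M$, with $v(\emptyset)=0$. For $x\in\mathbb{R}^M$ write $x(T)=\sum_{i\in T}x_i$. We call $x$ \emph{stable} if $x(T)\ge v(T)$ for all $T\subseteq M$. The \emph{core} is the set of stable vectors with $x(M)=v(M)$. A game is \emph{balanced} if its core is nonempty, and \emph{totally balanced} if this holds for all its subgames. In the core, player $i$ receives at most his marginal contribution $v(M)-v(M\setminus\{i\})$.

The \emph{cost of stability} \cite{Bach} is
\[
\sigma(v)=\min\{x(M)\mid x\text{ is stable}\}-v(M).
\]
It is nonnegative, and it is zero precisely for balanced games.

A \emph{population monotonic allocation scheme} (PMAS) \cite{Spr} specifies a vector $x^T\in\mathbb{R}^T$ for each nonempty $T\subseteq M$, such that $x^T(T)=v(T)$ and $x_i^T\le x_i^U$ whenever $i\in T\subseteq U$. Each $x^U$ then lies in the core of the subgame on $U$, so a game with a PMAS is totally balanced.

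\section{Retailer-Supplier problems with variable unit costs}\label{SecProb}

The supplier is described by a \emph{technology} $(c,w,L)$. Here $L>0$, the unit cost $c$ and the wholesale price $w$ are continuous functions on $[0,L]$, the function $w$ is nonincreasing, and $0\le c(q)<w(q)$ for all $q$. Nothing else is assumed about the shape of $c$. As above,
\[
C(q)=qc(q),\qquad m(q)=q\bigl(w(q)-c(q)\bigr).
\]

Retailer $i$ has a market of size $\bar q_i>0$ and a continuous nonincreasing price function $p_i:[0,\bar q_i]\to\mathbb{R}$ with $p_i(0)>w(0)$. His revenue $qp_i(q)$ need not be concave. If he could buy at a flat unit price $r$, he would earn
\[
\pi_i(r)=\max_{0\le q\le\bar q_i}\bigl(p_i(q)-r\bigr)q .
\]
We call any maximizer a \emph{best order at price $r$}.

\begin{lemma}\label{LemPi}
The function $\pi_i$ is continuous and nonincreasing on $\mathbb{R}$. On $(-\infty,w(0)]$ it is positive and strictly decreasing, and every best order $q$ at such a price $r$ satisfies $q>0$ and $p_i(q)>r$.
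\end{lemma}

\begin{proof}
The function $\pi_i$ is a maximum of affine functions with slopes in $[-\bar q_i,0]$, which gives the first claim. If $r\le w(0)<p_i(0)$, small positive orders are profitable. Hence $\pi_i(r)>0$, and a best order $q$ has $q>0$ and $p_i(q)>r$. For $r'<r$ we get $\pi_i(r')\ge\pi_i(r)+(r-r')q>\pi_i(r)$.
\end{proof}

\section{Retailers-Supplier games}\label{SecGames}

An \emph{RS-situation} consists of a technology and a set $N=\{1,\dots,n\}$ of retailers with $\sum_{i\in N}\bar q_i\le L$. The supplier is player $0$, and $S_0=S\cup\{0\}$ for $S\subseteq N$. A \emph{plan} for $S$ is a vector $q\in\prod_{i\in S}[0,\bar q_i]$, and $q_S=\sum_{i\in S}q_i$ is its total. We also write $\pi_S=\sum_{i\in S}\pi_i$.

\begin{definition}\label{DefGame}
The RS-game $(N_0,v)$ of an RS-situation is given, for $S\subseteq N$, by the following maxima over plans for $S$:
\begin{align*}
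v(S)&=\max\Bigl\{\sum_{i\in S}q_ip_i(q_i)-q_Sw(q_S)\ \Big|\ p_i(q_i)\ge w(q_S)\text{ for all }i\in S\Bigr\},\\
v(S_0)&=\max\Bigl\{\sum_{i\in S}q_ip_i(q_i)-C(q_S)\Bigr\}.
\end{align*}
In particular $v(\emptyset)=v(\{0\})=0$.
\end{definition}

Both maxima exist by compactness. The games of \cite{GMT} are obtained by taking $c$ constant, $\bar q_i$ a quantity at which $p_i$ equals $c$, and $L$ large enough. We keep their constraint $p_i(q_i)\ge w(q_S)$. All proofs below remain valid if it is dropped, as it is in \cite{GMP}.

For each nonempty $S\subseteq N$, fix a plan that attains $v(S)$ and let $Q_S$ be its total. The next lemma attaches to $S$ a flat price that is worth as much to it as the schedule $w$.

\begin{lemma}\label{LemPrice}
Let $\emptyset\ne S\subseteq T\subseteq N$.
\begin{enumerate}
\item[\emph{(P1)}] There is a unique $\rho_S\le w(0)$ with $\pi_S(\rho_S)=v(S)$. Moreover, $\rho_S\ge w(Q_S)$ and $v(S)>0$.
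\item[\emph{(P2)}] $\rho_T\le\rho_S$.
\item[\emph{(P3)}] $v(S_0)-v(S)\ge m(Q_S)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Best orders at price $w(0)$ form a feasible plan for $S$, and they cost at most $w(0)$ per unit. In the optimal plan, retailer $i$ earns at most $\pi_i(w(Q_S))$. Thus $0<\pi_S(w(0))\le v(S)\le\pi_S(w(Q_S))$, and (P1) follows from Lemma \ref{LemPi}.

Extend the optimal plan of $S$ by giving each member of $T\setminus S$ a best order at price $\rho_S$. The new wholesale price is at most $w(Q_S)\le\rho_S$. So the extended plan is feasible and
\[
v(T)\ge v(S)+\pi_{T\setminus S}(\rho_S)=\pi_T(\rho_S).
\]
This proves (P2).

Finally, $S_0$ may use the optimal plan of $S$, which earns it $v(S)+m(Q_S)$. Since $v(S)>0$ we have $Q_S>0$, and (P3) follows.
\end{proof}

We call $\rho_S$ the \emph{equivalent price} of $S$.

Balancedness is proved in \cite{GMT} with the altruistic allocation. It uses the optimal plan of $N_0$, charges every retailer the unit production cost, and gives the supplier nothing. The proof of \cite[Theorem 4.5]{GMP} uses the same allocation for decreasing unit costs. There, however, a jointly optimal order need not be good for the retailer who places it.

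\begin{example}\label{ExAlt}
\upshape Let $L=10$, $c(q)=\min\{4,20/q\}$ and $w(q)=c(q)+1$. Two retailers have $\bar q_1=\bar q_2=5$, $p_1(q)=\min\{10,1+9/q\}$ and $p_2(q)=10$. (At $q=0$ each minimum is its first entry.) The game is
\[
\begin{array}{c||ccccccc}
T&\{0\}&\{1\}&\{2\}&\{0,1\}&\{0,2\}&\{1,2\}&\{0,1,2\}\\ \hline
v(T)&0&5&25&6&30&34&44
\end{array}
\]
The only optimal plan of $N_0$ is $(5,5)$, with unit cost $2$. The altruistic allocation is therefore $(0,4,40)$, which gives retailer 1 less than $v(\{1\})$. On the other hand, $\pi_1(r)=10-r$ and $\pi_2(r)=50-5r$ for $1\le r\le5$, so $\rho_N=13/3$. Paying the retailers $\pi_i(\rho_N)$ and the supplier the rest gives the core allocation $(10,\frac{17}{3},\frac{85}{3})$.
\end{example}

\section{The core of RS-games}\label{SecCore}

For $0\le\theta\le1$ and $0\le b\le Q\le L$ put
\[
D(\theta,b,Q)=\theta C(b)-C(\theta b)-(1-\theta)m(Q).
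\]
The number $\Delta$ in (\ref{Delta}) is the maximum of this continuous function, and it depends on the technology only. It is nonnegative because $D(1,b,Q)=0$. We will use the identity
\begin{equation}\label{Diag}
D(a/b,b,b)=C(b)-C(a)-w(b)(b-a),\qquad 0\le a\le b,\ b>0.
\end{equation}

For $S\subseteq N$ and $r\in\mathbb{R}$ define
\[
e_S(r)=v(S_0)-\pi_S(r).
\]
This is what the supplier keeps in coalition $S_0$ if each retailer $i\in S$ is paid $\pi_i(r)$. The following lemma limits how much he can gain by dropping retailers.

\begin{lemma}\label{LemKey}
Let $S\subseteq T\subseteq N$, $Q\in[0,L]$ and $r\ge w(Q)$. There is a $\theta\in[0,1]$, with $\theta>0$ if $S\ne\emptyset$, such that
\[
e_S(r)\le\theta e_T(r)+(1-\theta)m(Q)+\Delta .
\]
\end{lemma}

\begin{proof}
Take an optimal plan for $S_0$ and let $a$ be its total. If $S\ne\emptyset$, then $v(S_0)>0$ by Lemma \ref{LemPrice}, so $a>0$. The revenue of the plan is $v(S_0)+C(a)$, and by the definition of $\pi_S$ it is at most $\pi_S(r)+ra$. Hence
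\begin{equation}\label{Key1}
e_S(r)\le ra-C(a).
\end{equation}
Extend the plan by best orders at price $r$ for the members of $T\setminus S$, and let $b\in[a,L]$ be the new total. The added orders bring in a revenue of $\pi_{T\setminus S}(r)+r(b-a)$. Therefore
\[
v(T_0)\ge v(S_0)+C(a)+\pi_{T\setminus S}(r)+r(b-a)-C(b),
\]
which can be rewritten as
\begin{equation}\label{Key2}
e_S(r)\le e_T(r)+C(b)-C(a)-r(b-a).
\end{equation}

If $b=0$, then (\ref{Key2}) gives the claim with $\theta=1$. If $b>Q$, then $r\ge w(b)$. Now (\ref{Key2}) and (\ref{Diag}) give $e_S(r)\le e_T(r)+\Delta$, and again $\theta=1$ works.

If $0<b\le Q$, let $\theta=a/b$. Add $1-\theta$ times (\ref{Key1}) to $\theta$ times (\ref{Key2}). The terms in $r$ cancel because $(1-\theta)a=\theta(b-a)$, and we are left with
\[
e_S(r)\le\theta e_T(r)+\theta C(b)-C(a)=\theta e_T(r)+(1-\theta)m(Q)+D(\theta,b,Q).
\]
Since $D(\theta,b,Q)\le\Delta$, the proof is complete.
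\end{proof}

We can now state the main theorem.

\begin{theorem}\label{ThMain}
Let $(c,w,L)$ be a technology.
\begin{enumerate}
\item[(i)] In every RS-game with this technology, the vector
\[
x_0=v(N_0)-v(N)+\Delta,\qquad x_i=\pi_i(\rho_N)\quad(i\in N)
\]
is stable and has $x(N_0)=v(N_0)+\Delta$.
\item[(ii)] The supremum of $\sigma(v)$ over all RS-games with this technology, with any number of retailers, equals $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ By (P1) we have $x(N)=v(N)$, which gives the stated total. For nonempty $S\subseteq N$, (P2) yields
\[
x(S)=\pi_S(\rho_N)\ge\pi_S(\rho_S)=v(S).
\]
Next let $S\subseteq N$ be arbitrary. By (P1) we may apply Lemma \ref{LemKey} with $T=N$, $Q=Q_N$ and $r=\rho_N$. By (P3), $m(Q_N)\le v(N_0)-v(N)=e_N(\rho_N)$. So the lemma gives
\[
e_S(\rho_N)\le e_N(\rho_N)+\Delta=x_0,
\]
and this is the inequality $x(S_0)\ge v(S_0)$.

$(ii)$ Part $(i)$ shows that $\sigma(v)\le\Delta$, so we may assume $\Delta>0$. By continuity it suffices to take any $(\theta,b,Q)$ with $\theta$ rational and $D(\theta,b,Q)>0$, and to find games with $\liminf\sigma(v)\ge D(\theta,b,Q)$. Since $m\ge0$, positivity of $D$ forces $0<\theta<1$ and $b>0$. Write $\theta=j/n$ with integers $0<j<n$.

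\emph{The retailers.} Put $s=b/n$ and $\ell=s+Q-b$. Retailer 1 has market size $\ell$, and retailers $2,\dots,n$ have market size $s$. These sizes add up to $Q\le L$. Define
\[
f(t)=\max\Bigl\{\frac1\ell,\ \frac{s}{\max\{s,t\}^2}\Bigr\},\qquad 0\le t\le\ell .
\]
This function is continuous and nonincreasing. We have $tf(t)=t/s$ on $[0,s]$ and $tf(t)=\max\{t/\ell,s/t\}$ on $[s,\ell]$. Hence
\begin{equation}\label{Peaks}
tf(t)\le1,\quad\text{with equality if and only if }t\in\{s,\ell\}.
\end{equation}
Let $\gamma=(C(Q)-C(b))/(Q-b)$ if $Q>b$, and $\gamma=0$ if $Q=b$. In both cases
\[
A:=\gamma b-C(b)=\gamma Q-C(Q).
\]
On his own market, every retailer has the price function $p(t)=Kf(t)+\gamma$. The parameter $K>0$ is so large that $K/\ell+\gamma>w(0)$. Then all prices exceed $w(0)$, and every plan is feasible. Call the resulting game $v_K$.

\emph{The value of the grand coalition.} We claim that
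\begin{equation}\label{Lim}
v_K(N_0)-nK\to A\qquad\text{as }K\to\infty .
\end{equation}
The plan $(s,\dots,s)$ shows that $v_K(N_0)\ge nK+A$. If $q^K$ is an optimal plan, then
\[
A\le v_K(N_0)-nK=-K\Bigl(n-\sum_{i\in N}q_i^Kf(q_i^K)\Bigr)+\gamma q_N^K-C(q_N^K).
\]
The bracket is nonnegative by (\ref{Peaks}), and $\gamma t-C(t)$ is bounded on $[0,L]$. So the bracket tends to zero. By (\ref{Peaks}), every limit point of $q^K$ is $(s,\dots,s)$ or $(\ell,s,\dots,s)$, and has total $b$ or $Q$. Thus $\gamma q_N^K-C(q_N^K)\to A$, and (\ref{Lim}) follows.

\emph{The claims of the other coalitions.} Let $x$ be stable for $v_K$. Coalition $N$ can use the plan $(\ell,s,\dots,s)$, so
\begin{equation}\label{Low1}
x(N)\ge nK+\gamma Q-Qw(Q)=nK+A-m(Q).
\end{equation}
If $S\subseteq N$ has $j$ members, then $S_0$ can let each of them order $s$. The total is $\theta b$, so
\[
x_0+x(S)\ge jK+\gamma\theta b-C(\theta b)=\theta(nK+A)+\theta C(b)-C(\theta b).
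\]
Each retailer belongs to a fraction $\theta$ of these sets $S$. Averaging over them gives
\begin{equation}\label{Low2}
x_0+\theta x(N)\ge\theta(nK+A)+\theta C(b)-C(\theta b).
\end{equation}
Adding $1-\theta$ times (\ref{Low1}) to (\ref{Low2}), we obtain $x(N_0)\ge nK+A+D(\theta,b,Q)$. Together with (\ref{Lim}), this shows that $\liminf_{K\to\infty}\sigma(v_K)\ge D(\theta,b,Q)$.
\end{proof}

The lower bound does not depend on prices being high at the end of each market. For fixed $K$, lower each price function continuously to zero over the last $\eta$ units of its market. Then $v_K(N_0)$ does not increase. If every order in the plans behind (\ref{Low1}) and (\ref{Low2}) is cut by $\eta$, their values change by an amount that vanishes with $\eta$.

The theorem identifies the technologies for which balancedness is guaranteed.

\begin{corollary}\label{CorIff}
For a technology $(c,w,L)$ the following are equivalent.
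\begin{enumerate}
\item[(a)] Every RS-game with this technology is balanced.
\item[(b)] $\Delta=0$.
\item[(c)] For each $Q\in(0,L]$, the function $t\mapsto c(t)+m(Q)/t$ is nonincreasing on $(0,Q]$.
\end{enumerate}
They hold whenever $c$ is nonincreasing. If $c$ is differentiable on $(0,L)$, they are equivalent to
\[
t^2c'(t)\le Q\bigl(w(Q)-c(Q)\bigr)\qquad\text{for all }0<t<Q\le L.
\]
\end{corollary}

\begin{proof}
Theorem \ref{ThMain} shows that $(a)$ and $(b)$ are equivalent. If $\theta b=0$, then $D(\theta,b,Q)\le0$. If $a=\theta b>0$, then
\[
D(\theta,b,Q)=a\Bigl[\Bigl(c(b)+\frac{m(Q)}{b}\Bigr)-\Bigl(c(a)+\frac{m(Q)}{a}\Bigr)\Bigr].
\]
So $(b)$ and $(c)$ are equivalent. The remaining statements follow from $m\ge0$ and from differentiating in $(c)$.
\end{proof}

Since $t^2c'(t)=tC'(t)-C(t)$, the last condition has a direct reading. The supplier's wholesale profit on an order $Q$ must be at least what he would earn by selling any smaller quantity at its marginal cost. For convex costs only the order $Q$ itself matters.

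\begin{corollary}\label{CorConvex}
If $C$ is convex, then
\[
\Delta=\max_{0\le a\le b\le L}\bigl\{C(b)-C(a)-w(b)(b-a)\bigr\},
\]
and the supremum in Theorem \ref{ThMain} is approached by identical retailers with constant price functions. If $C$ is also differentiable, then all RS-games with this technology are balanced if and only if $C'(q)\le w(q)$ for all $q\in(0,L]$.
\end{corollary}

\begin{proof}
The right-hand side is nonnegative, and it is at most $\Delta$ by (\ref{Diag}). Fix $0<a\le Q$. The function $b\mapsto(C(b)+m(Q))/b$ has convex sublevel sets, so on $[a,Q]$ it is largest at an endpoint. By the formula in the previous proof, $D(a/b,b,Q)\le\max\{0,D(a/Q,Q,Q)\}$ for all $b\in[a,Q]$. This gives the reverse inequality.

We may therefore take $b=Q$ in the proof of Theorem \ref{ThMain}. Then $\ell=s$ and $f$ is constant. The last statement holds because the supremum of $(C(b)-C(a))/(b-a)$ over $a<b$ is $C'(b)$.
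\end{proof}

\begin{example}
\upshape Let $C(q)=c_0q+\kappa q^2$ with $c_0\ge0$ and $\kappa>0$, and let $w$ be a constant larger than $c_0+\kappa L$. With $d=b-a$, the expression in Corollary \ref{CorConvex} equals $d(c_0+2\kappa b-w-\kappa d)$. Hence
\[
\Delta=\frac{\bigl(\max\{0,\ c_0+2\kappa L-w\}\bigr)^2}{4\kappa}.
\]
\end{example}

Without convexity, it is not enough that incremental costs stay below the wholesale price.

\begin{example}
\upshape Let $L=3$ and
\[
C(q)=\begin{cases}q,&0\le q\le1,\\3q-2,&1\le q\le2,\\q+2,&2\le q\le3,\end{cases}
\qquad
w(q)=\begin{cases}3,&0\le q\le2,\\ \dfrac{q+1}{q-1},&2\le q\le3.\end{cases}
\]
Then $C(b)-C(a)\le w(b)(b-a)$ for all $a\le b$. This is clear for $b\le2$. For $b>2$ the difference of the two sides is largest at $a=1$ and at $a=b$, where it is zero. Nevertheless $D(\frac12,2,3)=\frac12$.

Two retailers with concave revenues exhibit the instability. Let $p_1(q)=\min\{10,1+9/q\}$ on $[0,2]$ and $p_2(q)=10$ on $[0,1]$. Then $v(\{0,1\})=v(\{0,2\})=9$, and the plan $(2,1)$ shows that $v(\{1,2\})\ge15$. So every stable vector has total at least $16\frac12$, whereas $v(N_0)=16$.
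\end{example}

\section{A solution for RS-games}\label{SecSol}

Let $\mathcal{S}$ be the class of RS-situations whose technology has $\Delta=0$. By Corollary \ref{CorIff} it contains all situations with a nonincreasing unit cost, and hence all those of \cite{GMT}. On $\mathcal{S}$ we define the \emph{equivalent-price solution} $\psi$ by
\[
\psi_0=v(N_0)-v(N),\qquad\psi_i=\pi_i(\rho_N)\quad(i\in N).
\]
By Theorem \ref{ThMain} it belongs to the core. To compute it one needs $v(N)$, $v(N_0)$ and the root of one monotone equation, whereas the mgpc-solution is defined by a minimum over all coalitions of retailers.

Consider the following properties of a solution $\varphi$, that is, of a map from situations to payoff vectors.

\begin{description}
\item[(EF)] Efficiency. $\sum_{i\in N_0}\varphi_i=v(N_0)$.
\item[(IR)] Individual rationality for retailers. $\varphi_i\ge v(\{i\})$ for all $i\in N$.
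\item[(MC)] Marginal contribution for the supplier. $\varphi_0=v(N_0)-v(N)$.
\item[(WM)] Wholesale monotonicity. If two situations have the same retailers and the same $L$, and their wholesale prices satisfy $w'\le w$, then $\varphi_i'\ge\varphi_i$ for all $i\in N$.
\end{description}

Property (WM) says that a better price schedule hurts no retailer, whatever the production costs in the two situations are. It plays the role of technological monotonicity in \cite{Mou}.

\begin{theorem}\label{ThChar}
The equivalent-price solution is the only solution on $\mathcal{S}$ that satisfies (EF), (IR), (MC) and (WM). The same is true on the subclass of situations with a given constant unit cost.
\end{theorem}

\begin{proof}
The solution $\psi$ satisfies (MC) by definition, and (EF) and (IR) because it lies in the core. If $w'\le w$, then $v'(N)\ge v(N)$. Hence $\rho_N'\le\rho_N$, which gives (WM).

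Conversely, let $\varphi$ have the four properties. Fix a situation and write $\rho=\rho_N$. Form a second situation with the same retailers, the wholesale price $w'=\min\{w,\rho\}$ and a constant unit cost $c'$. We take $c'=c$ if $c$ is constant, and $c'=0$ otherwise. Since $w'\ge w(L)>c'$, this situation belongs to the class under consideration.

We show that $v'(N)=v(N)$. Clearly $v'(N)\ge v(N)$. Consider an optimal plan for $v'(N)$, with total $t$. If $w'(t)=\rho$, its value is at most $\pi_N(\rho)=v(N)$. Otherwise $w'(t)=w(t)$, and the plan is feasible with the same value in the first situation. In both cases $v'(N)\le v(N)$.

By (EF) and (MC), the retailers receive $\pi_N(\rho)$ in total in each of the two situations. By (IR) and (P1), $\varphi_i'\ge v'(\{i\})\ge\pi_i(w'(0))=\pi_i(\rho)$ for all $i\in N$, so equality holds throughout. Now (WM) gives $\varphi_i\le\pi_i(\rho)$ for all $i\in N$. The totals agree, so $\varphi_i=\pi_i(\rho)$, and $\varphi=\psi$ by (MC).
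\end{proof}

The next theorem shows that $\psi$ can be reached by admitting firms one at a time, in any order, without ever lowering the payoff of a firm that has already joined.

\begin{theorem}\label{ThPMAS}
For every situation in $\mathcal{S}$, the RS-game has a PMAS with $x^{N_0}=\psi$. In particular, the game is totally balanced.
\end{theorem}

\begin{proof}
Let $I=[\rho_N,w(0)]$. For $r\in I$ define
\[
F(r)=\min\{m(Q)\mid Q\in[0,L],\ w(Q)\le r\}.
\]
The minimum is over a compact set that contains $Q_N$. The function $F$ is nonnegative and nonincreasing. For nonempty $S\subseteq N$ let
\[
J_S=\{r\in I\mid e_S(r)\ge F(r)\}.
\]
This set is compact, being the projection of the compact set of pairs $(r,Q)\in I\times[0,L]$ with $w(Q)\le r$ and $m(Q)\le e_S(r)$. By (P1)--(P3) it contains $\rho_S$. Put $r_S=\min J_S$. Then $r_S\le\rho_S$ and $r_N=\rho_N$.

Define $x_0^{\{0\}}=0$ and, for $i\in S\subseteq N$,
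\[
x_i^S=\pi_i(\rho_S),\qquad x_i^{S_0}=\pi_i(r_S),\qquad x_0^{S_0}=e_S(r_S).
\]
Each of these vectors distributes exactly the value of its coalition, and $x^{N_0}=\psi$. It remains to verify monotonicity. Let $\emptyset\ne S\subseteq T\subseteq N$.

From $r_T\le\rho_T\le\rho_S$ we get $x_i^S\le x_i^T\le x_i^{T_0}$ for $i\in S$. Also $x_0^{T_0}\ge F(r_T)\ge0=x_0^{\{0\}}$.

To compare $S_0$ with $T_0$, choose $Q$ with $w(Q)\le r_S$ and $m(Q)=F(r_S)\le e_S(r_S)$. Since $\Delta=0$, Lemma \ref{LemKey} provides a $\theta>0$ with
\[
e_S(r_S)\le\theta e_T(r_S)+(1-\theta)e_S(r_S).
\]
Therefore
\begin{equation}\label{Mono}
F(r_S)\le e_S(r_S)\le e_T(r_S).
\end{equation}
It follows that $r_S\in J_T$. Thus $r_T\le r_S$, and $x_i^{S_0}\le x_i^{T_0}$ for $i\in S$.

If $r_T=r_S$, then (\ref{Mono}) also gives $x_0^{S_0}\le x_0^{T_0}$. If $r_T<r_S$, then every $r\in[r_T,r_S)$ lies in $I\setminus J_S$, so
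\[
e_S(r)<F(r)\le F(r_T)\le e_T(r_T).
\]
Letting $r$ increase to $r_S$ gives $x_0^{S_0}\le x_0^{T_0}$ in this case too.
\end{proof}

Together, Theorems \ref{ThMain} and \ref{ThPMAS} leave only two possibilities for a technology. Either some set of retailers produces an empty core, or every set of retailers produces a game with a PMAS in which the supplier finally receives his whole marginal contribution.

We now compare $\psi$ with the solutions of \cite{GMT}, so let $c$ be constant. The core is convex and contains both $\psi$ and the altruistic allocation. Hence the supplier's core payoffs fill exactly the interval $[0,v(N_0)-v(N)]$. The mgpc-solution pays him $n\beta$, where $\beta$ is the minimum of $(v(S_0)-v(S))/|S|$ over nonempty $S\subseteq N$. This can be close to the lower end of the interval.

\begin{example}
\upshape Let $c=1$ and $w=2$. Two retailers have $p_i(q)=3-q/k_i$ on $[0,2k_i]$, where $k_1=\varepsilon<1$ and $k_2=1$. Then $v(S_0)=\sum_{i\in S}k_i$ and $v(S)=\frac14v(S_0)$. The supplier receives $\frac32\varepsilon$ under the mgpc-solution and $\frac34(1+\varepsilon)$ under $\psi$. The ratio tends to zero with $\varepsilon$.
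\end{example}

We close the section by checking that none of the four properties can be omitted on $\mathcal{S}$. Each of the following solutions satisfies the three properties that are not mentioned.
\begin{itemize}
\item Add $1$ to every retailer's payoff in $\psi$. This violates (EF).
\item Give $\psi_0$ to the supplier and divide $v(N)$ equally among the retailers. This violates (IR) in Example \ref{ExAlt}.
\item Give $v(\{i\})$ to each retailer and the rest to the supplier. This violates (MC) in Example \ref{ExAlt}.
\item Give $\psi_0$ to the supplier, and give each retailer $v(\{i\})$ plus an equal share of $v(N)-\sum_{j\in N}v(\{j\})$. This differs from $\psi$ in Example \ref{ExAlt}, so it violates (WM) by Theorem \ref{ThChar}.
\end{itemize}

\section{Concluding remarks}\label{SecEnd}

For one supplier with a nonincreasing wholesale price and a continuous unit cost below that price, the single number $\Delta$ measures how far cooperation can be from stable. It is the exact worst-case subsidy, and it vanishes precisely when the core is nonempty for every set of retailers. In that case the equivalent-price solution is a core allocation that is best for the supplier and extends to a population monotonic scheme. A positive $\Delta$ is a worst-case statement, and a particular chain with such a technology may still have a nonempty core.

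Three questions are not settled here: (1) the exact worst-case subsidy for a fixed number of retailers; (2) its value when revenues must be concave but production costs are not convex; and (3) a necessary and sufficient condition for chains with several suppliers.

\end{document}
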